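\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[thm]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem*{conj}{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ls}{\underline{\varsigma}}
\newcommand{\us}{\bar{\varsigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dep}{dep}

\begin{document}

\title{\Large Limits of Matching and Causal Inference\\ in Nonsmooth Nonlinear Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
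\maketitle

\begin{abstract}
This paper determines how closely $n$ units can be matched on $r$ latent confounders
using $p$ noisy proxies, and what this implies for treatment effects. The factor
structure obeys the two-sided H\"older condition of Feng (2020), with possibly unequal
exponents, and need not be differentiable. Measurement errors are conditionally
independent and sub-Gaussian, and $p$ is at least a power of $n$. We find the minimax
order of the largest matching discrepancy when the number of matches is not too large.
For Lipschitz outcome regressions and propensity scores, we find the region, up to its
boundary, in which the average effect on the treated is estimable at rate $n^{-1/2}$,
and we attain the efficiency bound inside it. For bi-Lipschitz structures the region is
$r<4$ and $p\asymp n^{\kappa}$ with $\kappa>\max\{1/2,r/4\}$. Finally, for Lipschitz
structures with unequal exponents and a range of $p$, Feng's matching bound is
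statistically suboptimal by a power of $n$, yet no polynomial-time rule improves its
exponent if the bipartite planted clique conjecture holds.
\end{abstract}

\section{Introduction}

Many confounders are never recorded but leave traces in a large number of recorded
variables. Feng (2020) turns such traces into a method of causal inference. Units are
matched on $p$ noisy proxies whose means are unknown functions of a latent vector
$\alpha\in\R^r$, and counterfactuals are estimated within the matched groups. The
approach works because units that match on the proxies also match on $\alpha$. It is
natural to ask how accurate this indirect matching can be, and how many proxies causal
inference needs as a result.

Suppose that the average squared difference between the mean proxies at $\alpha$ and at
$\tilde\alpha$ lies between constant multiples of $\|\alpha-\tilde\alpha\|^{\ls}$ and
$\|\alpha-\tilde\alpha\|^{\us}$. This is Feng's Assumption 4(b) for the squared
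Euclidean distance, imposed on the whole support. With homoskedastic errors, Feng
guarantees that the latent distance from each of $n$ units to its $K$ nearest neighbors
is at most of order
\begin{equation}\label{eq:feng}
\Big(\frac Kn\Big)^{1/r_*}+\Big(\frac{\log n}{p}\Big)^{1/(2\ls)},
\qquad r_*:=r\ls/\us .
\end{equation}
We study how far this guarantee can be improved. Throughout, the errors are
conditionally independent and sub-Gaussian, $p$ is at least a power of $n$, and the
lower bounds require the constant in the assumptions to be large enough. The answer is
expressed through
\begin{equation}\label{eq:hn}
h_n:=\max\bigg\{\Big(\frac{\log n}{p}\Big)^{1/\ls},\;
\Big(\frac{\log n}{np}\Big)^{1/(r_*+2\ls)},\;
\Big(\frac{\log n}{n}\Big)^{1/r_*}\bigg\}.
\end{equation}

First, the second term of \eqref{eq:feng} can be replaced by $h_n$, even under unknown
heteroskedasticity. No rule can give every unit a single match at a smaller order of
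distance. When the first entry of \eqref{eq:hn} dominates, the second term of
\eqref{eq:feng} is squared. The middle entry is the cost of learning, from the few units
near a given point, which combinations of proxies are informative there.

Second, the same quantity governs the average treatment effect on the treated (ATT).
Let the outcome regression and the propensity score be Lipschitz, and let
$p\asymp n^\kappa$. Estimation as efficient as with observed confounders is possible if
\begin{equation}\label{eq:kappa}
r_*<4\qquad\text{and}\qquad
\kappa>\kappa_*:=\max\Big\{\frac{\ls}{4},\;\frac{r_*+2\ls}{4}-1\Big\}.
\end{equation}
If either inequality is strictly reversed, no estimator is uniformly $\sqrt n$-consistent.
This stays true when the outcome regression and the propensity score are \emph{known}
analytic functions. Thus the ratio $\ls/\us$ multiplies the effective number of
confounders, however many proxies there are.

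Third, \eqref{eq:feng} can be the limit of what is computable. Take $\us=2<\ls$ and
$4/(r+1-2/\ls)<\kappa<4/r$. Then $h_n$ is smaller than \eqref{eq:feng} by a power of $n$.
But under the bipartite planted clique conjecture, no polynomial-time rule that returns
at least $\log^2n$ matches per unit improves the exponent of $p$ in \eqref{eq:feng}.
There is no such gap when $\ls=\us$.

The statistical lower bounds come from one example. We fold the latent space so that
several distant values of $\alpha$ differ only along a few hidden directions in proxy
space, and we draw these directions afresh on each small patch. Confounding across the
folds is then invisible, although the factor structure is one-to-one.

Section \ref{sec:framework} sets up the model and Section \ref{sec:procedure} gives the
procedure. Section \ref{sec:results} states the statistical results, Section
\ref{sec:comp} the computational one, and Section \ref{sec:conclusion} lists what remains
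open. Proofs are in the Supplemental Appendix (SA).

\subsection{Related Literature}

Bound \eqref{eq:feng} is proved in Feng (2023). For twice differentiable, injective
factor structures with a Jacobian of full rank, Feng (2020) obtains the better bound
$(K/n)^{1/r}+(\log n/p)^{1/2}$ from the pseudo-max distance of Zhang, Levina and Zhu
(2017). Deaner, Hsiang and Zeleneev (2026) use that distance for efficient ATT inference
in Lipschitz models with long enough histories, and Athey and Imbens (2025) study
identification. These papers give sufficient conditions. We know of no earlier lower
bound for causal effects in terms of the two exponents. With observed confounders,
Robins et al.\ (2009) proved the lower bound $n^{-4/(4+r)}$ for Lipschitz nuisance
functions. We borrow their parametrization and extend that bound from $r$ to $r_*$.

A second literature recovers distances from noisy data. Issartel (2019) treats arbitrary
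graphons, and Kannan, Shin and Woodruff (2026) treat points in a linear subspace. Huang,
Jiradilok and Mossel (2026a,b) observe an independent measurement for each pair of
points. Like them, we average over clusters and refine with fresh observations. Our
variance correction is that of Li, Kluger and Landa (2025). The noise level
\eqref{eq:nu} below has the form of the exact recovery threshold of Ndaoud (2022) for
two Gaussian clusters, and Even, Giraud and Verzelen (2024) find a computational gap with
many clusters.

Several tools are classical: Maurey's sampling argument (Pisier, 1981), the embedding of
Assouad (1983), and lower bounds by moment matching (Lepski, Nemirovski and Spokoiny,
1999). Reductions from planted clique to statistical problems go back to Berthet and
Rigollet (2013) and Ma and Wu (2015).

\section{Basic Framework}\label{sec:framework}

We observe an i.i.d.\ sample $\{(y_i,t_i,x_i)\}_{i=1}^n$. The treatment $t_i$ is binary,
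the outcome is $y_i=t_iy_i(1)+(1-t_i)y_i(0)$, and $x_i\in\R^p$ collects the proxies. The
confounder $\alpha_i\in[0,1]^r$ is unobserved. There are no observed confounders. Write
\[
\mu(\alpha)=\E[y_i(0)\mid\alpha_i=\alpha],\qquad
\varrho(\alpha)=\P(t_i=1\mid\alpha_i=\alpha),\qquad
\theta=\E[y_i(0)\mid t_i=1].
\]
The ATT equals $\E[y_i\mid t_i=1]-\theta$, so we concentrate on $\theta$. In our lower
bounds $y_i(1)=0$, and the ATT is $-\theta$.

\subsection{Proxies and Matching Rules}

The proxies follow the nonlinear factor model
\[
x_i=\eta(\alpha_i)+u_i,\qquad \E[u_i\mid\alpha_i]=0,
\]
where $\eta:[0,1]^r\to\R^p$ is unknown. A \emph{matching rule} is a possibly randomized
function of the sample that returns, for each $i$, a set $\N_i$ of $K\ge2$ units
containing $i$. Its discrepancy is
\[
\Delta=\max_{i\le n}\max_{j\in\N_i}\|\alpha_i-\alpha_j\|.
\]

\subsection{Notation}

For $v,\tilde v\in\R^p$, let $\ip{v}{\tilde v}=v'\tilde v/p$ and $|v|=\ip vv^{1/2}$. The
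Euclidean norm and the operator norm are both written $\|\cdot\|$. Put
$\eta_i=\eta(\alpha_i)$. For weights $w$ on the units, put $x_w=\sum_jw_jx_j$, and define
$\eta_w$ and $u_w$ likewise. Let
\[
L=\log n,\qquad d=\frac{2r}{\us},\qquad
\tau_n=\max\Big\{\Big(\frac Lp\Big)^{1/2},\Big(\frac{L}{np}\Big)^{1/(d+4)},
\Big(\frac Ln\Big)^{1/d}\Big\},
\]
so that $h_n=\tau_n^{2/\ls}$. Limits are taken as $n\to\infty$ with $p\ge n^{\kappa_0}$
for a fixed $\kappa_0>0$. Positive constants $c$ and $C$ may change between appearances.
They depend only on $r,\us,\ls,\kappa_0$ and the constant $M$ of Section
\ref{sec:assumptions}. We abbreviate ``with probability approaching one'' to w.p.a.\,1.

\section{Outline of Estimation Procedure}\label{sec:procedure}

The inner product of two error vectors is of order $p^{-1/2}$, and this limits direct
comparisons between units. We instead compare each unit with averages of $m$ nearby
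units. The noise in squared distances then falls to
\begin{equation}\label{eq:nu}
\nu_m=\sqrt{L/(mp)}+L/p .
\end{equation}
Suitable averages are not known in advance, so they are learned from coarse scales to
fine ones.

\subsection{Step 1: Multiscale Matching}

Algorithm 1 is designed to halve the error of preliminary estimates of
$|\eta_i-\eta_j|$. Set $\varepsilon=1/22$. If any instruction is undefined, the output is
zero.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (One pass)\smallskip\hrule\smallskip
\noindent\textbf{Input:} disjoint sets of units $G$ and $I$, a scale $D$, an integer $m$,
and estimates $\hat\rho(j,k)$ for $j,k\in G$, with $\hat\rho(j,j)=0$.
\begin{enumerate}[label=(\arabic*),itemsep=2pt]
\item For $j\in G$ let $\cB_j=\{k\in G:\hat\rho(j,k)\le2D\}$. Pick distinct
$j_1,j_2\in\cB_j\setminus\{j\}$ and set $\hat\sigma_j^2=\ip{x_j-x_{j_1}}{x_j-x_{j_2}}$.
\item Let $\hat\Gamma=(\ip{x_j}{x_k})_{j,k\in G}-\diag(\hat\sigma_j^2)$ and
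$\hat\delta(w,\tilde w)=[(w-\tilde w)'\hat\Gamma(w-\tilde w)]_+^{1/2}$.
\item Let $W_j$ be the polytope of probability vectors on $\cB_j$ with entries at most
$1/m$. Its vertices are the uniform distributions on $m$ units. Let $\cD_j$ be a maximal
set of vertices with pairwise $\hat\delta>2\varepsilon D$, and let $\cD=\bigcup_j\cD_j$.
\item For $i\in I$ let $w^{(i)}$ minimize $w'\hat\Gamma w-2\ip{x_i}{x_w}$ over $w\in\cD$.
\end{enumerate}
\noindent\textbf{Output:} new estimates $\hat\rho(i,j)=\hat\delta(w^{(i)},w^{(j)})$ for
$i,j\in I$.\smallskip\hrule\medskip

Under the assumptions below there is a constant $c_0=c_0(r,\us,M)>0$ such that
\begin{equation}\label{eq:mass}
\P(|\eta_i-\eta(\alpha)|\le z)\ge c_0z^d\qquad\text{for all }\alpha\text{ and }0<z\le2M.
\end{equation}
Let $D_k=2^{1-k}M$, and let $J$ be the largest integer with $D_J\ge A_1\tau_n$, where
$A_1$ is a large constant. Split the units by index into three nearly equal parts. Within
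one part, fix disjoint groups $G_1,\dots,G_J$ of sizes $n_k=\lfloor2^{k-J-3}n\rfloor$.
Starting from $\hat\rho\equiv0$, run Algorithm 1 for $k=1,\dots,J$ with
\[
G=G_k,\quad I=(G_1\cup\dots\cup G_k)^c,\quad D=D_{k-1},\quad
m=m_k:=\lfloor c_0n_k(\varepsilon D_{k-1})^d/4\rfloor .
\]
Do this for each of the three parts. For each pair of units, keep the final estimate from
a part that contains neither. Let $\N_i$ consist of $i$ and the $K-1$ other units with
the smallest $\hat\rho(i,\cdot)$.

\begin{remark}[Implementation: cost]
The procedure uses $r$, $\us$ and $M$, but not $\ls$. Instruction (3) is an exhaustive
search. When $\ls=\us$, local PCA can replace it and the running time becomes polynomial;
see Section \ref{sa:upper}. The procedure is meant to establish rates, and its constants
are not tuned for practice.
\end{remark}

\subsection{Step 2: Counterfactual Analysis}

Run Step 1 with $K=\lceil4M^2L\rceil$. Choose a maximal family of pairwise disjoint sets
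among $\N_1,\dots,\N_n$. Attach each remaining unit $j$ to a chosen set that meets
$\N_j$. This partitions the sample into strata $S$ of size at least $K$ and latent
diameter at most $4\Delta$. Let $n_{1S}$ be the number of treated units in $S$, and let
$\bar y_{0S}$ be the mean outcome of its untreated units (zero if there are none). The
estimator is the subclassification estimator
\[
\hat\theta=\sum_Sn_{1S}\,\bar y_{0S}\Big/\sum_Sn_{1S}.
\]

\section{Main Results}\label{sec:results}

\subsection{Assumptions}\label{sec:assumptions}

Fix $r\ge1$, $M\ge2$, and exponents $0<\us\le2$ and $\ls\ge\us$. Note that $d\ge1$.

\begin{assumption}[Unconfoundedness and Regularity]\label{a:1}
The density of $\alpha_i$ on $[0,1]^r$ lies in $[1/M,M]$. Given $\alpha_i$, the three
objects $(y_i(0),y_i(1))$, $t_i$ and $x_i$ are independent, and
$\E[y_i(0)^4\mid\alpha_i]\le M$. The functions $\mu$ and $\varrho$ are $M$-Lipschitz, and
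$1/M\le\varrho\le1-1/M$.
\end{assumption}

\begin{assumption}[Measurement Errors]\label{a:2}
Given $\alpha_i$, the errors $u_{i1},\dots,u_{ip}$ are independent, and
$\E[e^{\lambda u_{il}}\mid\alpha_i]\le e^{M\lambda^2}$ for all $l$ and all
$\lambda\in\R$.
\end{assumption}

The law of $u_{il}$ may otherwise depend on $l$ and $\alpha_i$ in any way.

\begin{assumption}[Informativeness]\label{a:3}
Each coordinate of $\eta$ is bounded by $M$ in absolute value, and for all
$\alpha,\tilde\alpha$,
\[
M^{-1}\|\alpha-\tilde\alpha\|^{\ls}\le|\eta(\alpha)-\eta(\tilde\alpha)|^2\le
M\|\alpha-\tilde\alpha\|^{\us}.
\]
\end{assumption}

Lipschitz structures have $\us=2$, and bi-Lipschitz ones also have $\ls=2$. Unequal
exponents let the proxies respond weakly on parts of the support, or nearly repeat
themselves at distant points. We do not impose Feng's Assumption 5 on local
approximation.

Let $\cP$ be the class of laws satisfying Assumptions \ref{a:1}--\ref{a:3}. Let
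$\cP_0\subset\cP$ be the homoskedastic subclass with $\E[u_{il}^2\mid\alpha_i]=1$. Upper
bounds hold over $\cP$. Lower bounds hold over $\cP_0$, provided $M$ is at least a
constant $M_0=M_0(r,\us,\ls)$.

\subsection{Theoretical Results}

\begin{thm}[Indirect Matching]\label{thm:match}
Let $p\ge n^{\kappa_0}$ and $2\le K\le n$.
\begin{enumerate}[label=(\alph*)]
\item The rule of Step 1 satisfies
$\inf_{\cP}\P\big(\Delta\le C[(K/n)^{1/r_*}+h_n]\big)\to1$. If $\ls=\us$, so does a
polynomial-time variant.
\item Let $M\ge M_0$. For every matching rule and all estimators
$\hat\zeta_1,\dots,\hat\zeta_n$,
\[
\sup_{\cP_0}\P(\Delta\ge ch_n)\to1\qquad\text{and}\qquad
\sup_{\cP_0}\P\Big(\max_i|\hat\zeta_i-\mu(\alpha_i)|\ge ch_n\Big)\to1 .
\]
\end{enumerate}
\end{thm}

So $h_n$ is the minimax discrepancy, logarithms included, whenever $K=O(nh_n^{r_*})$.
This range always contains $K=O(\log n)$. If $\ls=\us$, part (a) is sharp for larger $K$
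as well, since the ball of radius $c(K/n)^{1/r}$ around the first unit holds fewer than
$K$ units w.p.a.\,1. The second statement in (b) limits unit-level counterfactual
estimates such as those in Feng's Theorem 4.1.

\begin{remark}[The role of differentiability]
For $\ls=\us=2$, the middle entry of $h_n$ is $(L/np)^{1/(r+4)}$. It dominates when
$p\asymp n^\kappa$ with $2/(r+2)<\kappa<4/r$. In this range no distance can extend the
pseudo-max guarantee $(K/n)^{1/r}+(L/p)^{1/2}$, for all $K$, from smooth structures to
bi-Lipschitz ones.
\end{remark}

The efficient influence function for $\theta$ when $\alpha_i$ is observed (Hahn, 1998) is
\[
\varphi_i=\frac{1}{\P(t_i=1)}\Big[t_i(\mu(\alpha_i)-\theta)+
\frac{\varrho(\alpha_i)(1-t_i)(y_i-\mu(\alpha_i))}{1-\varrho(\alpha_i)}\Big].
\]

\begin{thm}[Treatment Effects]\label{thm:att}
Let $p\ge n^{\kappa_0}$.
\begin{enumerate}[label=(\alph*)]
\item Uniformly over $\cP$,
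$\ \hat\theta-\theta=n^{-1}\sum_i\varphi_i+O_\P(h_n^2)+o_\P(n^{-1/2})$.
\item Let $M\ge M_0$. For all large $n$, every estimator $\tilde\theta$ has
$\sup_{\cP_0}\P(|\tilde\theta-\theta|\ge b_n)\ge1/3$ in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $b_n=cn^{-1/2}$;
\item $b_n=h_n^2/L^{C}$, if $p\le(n/L)^{2\us/r}$;
\item $b_n=cn^{-4/(4+r_*)}$, if $r_*>4$.
\end{enumerate}
Cases (ii) and (iii) hold even if it is known that the errors are standard normal, that
$\mu=(1+s)/4$ and that $\varrho=(1+s)/(2+s)$, where $s$ is the first coordinate of
$\alpha$.
\end{enumerate}
\end{thm}

The minimax rate is therefore $n^{-1/2}+h_n^2$, up to logarithms, if $r_*\le4$ or
$p\le(n/L)^{2\us/r}$. In the remaining case we do not determine the rate, but (iii) shows
that it is slower than $n^{-1/2}$.

\begin{coro}[Number of Proxies]\label{cor:threshold}
Let $M\ge M_0$ and $p\asymp n^\kappa$ with $\kappa>0$, and define $\kappa_*$ by
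\eqref{eq:kappa}. If $r_*<4$ and $\kappa>\kappa_*$, then
$\sqrt n(\hat\theta-\theta)=n^{-1/2}\sum_i\varphi_i+o_\P(1)$ uniformly over $\cP$. If
$r_*>4$ or $\kappa<\kappa_*$, no estimator is $\sqrt n$-consistent uniformly over $\cP_0$.
\end{coro}

For example, take a bi-Lipschitz structure with three confounders. The squared second
term of \eqref{eq:feng} is $o(n^{-1/2})$ only if $\kappa>1$. The corresponding term for
smooth structures needs $\kappa>1/2$. The true threshold is $\kappa_*=3/4$. As another
example, a Lipschitz structure with one confounder and $\ls>8$ rules out uniform
$\sqrt n$-consistency for every $\kappa$.

\section{Extension: Computational Limits}\label{sec:comp}

We now ask whether the exhaustive search in Step 1 can be avoided when $\ls>\us$.
Arithmetic on real numbers, and sampling from uniform and normal laws, count as unit
cost. We use a weak form of one of the hardness assumptions of Brennan and Bresler (2020).

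\begin{conj}[Bipartite Planted Clique]
Let $N_1,N_2\to\infty$ with $\log N_1\asymp\log N_2$, and let $k_1=o(\sqrt{N_1})$ and
$k_2=o(\sqrt{N_2})$. Consider an $N_1\times N_2$ matrix of independent random signs, and
the same matrix with a uniformly chosen $k_1\times k_2$ submatrix reset to $+1$. No
randomized polynomial-time test distinguishes the two with both error probabilities
tending to zero.
\end{conj}

\begin{thm}[Computational Barrier]\label{thm:hard}
Assume the conjecture. Let $\us=2<\ls$, $M\ge M_0$, $K\ge L^2$, and
$p=\lceil n^\kappa\rceil$ with
\[
\frac{4}{r+1-2/\ls}<\kappa<\frac4r .
\]
For every $\delta>0$, no randomized polynomial-time matching rule satisfies
\[
\inf_{\cP_0}\P\big(\Delta\le p^{-1/(2\ls)-\delta}\big)\to1 .
\]
\end{thm}

The interval for $\kappa$ is nonempty for every $r$ and every $\ls>2$. Take
$K=\lceil L^2\rceil$ there. By \eqref{eq:feng}, Euclidean nearest neighbors achieve
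$(L/p)^{1/(2\ls)}$ on $\cP_0$, so under the conjecture their exponent is the best possible
in polynomial time. Yet $\kappa<4/r$ makes the bound in Theorem \ref{thm:match}(a)
smaller by a power of $n$.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{a:1}--\ref{a:3}, the two exponents in Feng's informativeness
condition determine the best attainable matches and the number of proxies needed for
efficient estimation. Several questions remain open. We have not settled the boundary of
\eqref{eq:kappa}, the logarithm in Theorem \ref{thm:att}, or the ATT rate when $r_*>4$
and $p$ is very large. For $\ls>\us$, we do not know whether the term $(K/n)^{1/r_*}$ is
needed for large $K$. Theorem \ref{thm:hard} concerns matching only, and we do not know
whether the ATT itself has a computational gap.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=2pt}
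\item Assouad, P. (1983), ``Plongements lipschitziens dans $\R^n$,'' \emph{Bulletin de la
Soci\'et\'e Math\'ematique de France}, 111, 429--448.
\item Athey, S., and Imbens, G. (2025), ``Identification of Average Treatment Effects in
Nonparametric Panel Models,'' arXiv:2503.19873.
\item Berthet, Q., and Rigollet, P. (2013), ``Complexity Theoretic Lower Bounds for
Sparse Principal Component Detection,'' \emph{Conference on Learning Theory}.
\item Brennan, M., and Bresler, G. (2020), ``Reducibility and Statistical-Computational
Gaps from Secret Leakage,'' \emph{Conference on Learning Theory}.
\item Deaner, B., Hsiang, C.-W., and Zeleneev, A. (2026), ``Simple Specification-Free
Causal Inference in Large Panels,'' arXiv:2503.20769.
\item Diaconis, P., and Freedman, D. (1980), ``Finite Exchangeable Sequences,''
\emph{Annals of Probability}, 8, 745--764.
\item Even, B., Giraud, C., and Verzelen, N. (2024), ``Computation-Information Gap in
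High-Dimensional Clustering,'' \emph{Conference on Learning Theory}.
\item Feng, Y. (2020), ``Causal Inference in Possibly Nonlinear Factor Models,''
arXiv:2008.13651. Numbering follows the 2026 revision.
\item Feng, Y. (2023), ``Optimal Estimation of Large-Dimensional Nonlinear Factor
Models,'' arXiv:2311.07243.
\item Hahn, J. (1998), ``On the Role of the Propensity Score in Efficient Semiparametric
Estimation of Average Treatment Effects,'' \emph{Econometrica}, 66, 315--331.
\item Huang, H., Jiradilok, P., and Mossel, E. (2026a), ``Denoising Distances Beyond the
Volumetric Barrier,'' arXiv:2604.00432.
\item Huang, H., Jiradilok, P., and Mossel, E. (2026b), ``Denoising Distances in Metric
Measure Spaces,'' arXiv:2606.18301.
\item Issartel, Y. (2019), ``On the Estimation of Network Complexity: Dimension of
Graphons,'' arXiv:1909.02900.
\item Kannan, R., Shin, K., and Woodruff, D. (2026), ``SVD Provably Denoises Nearest
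Neighbor Data,'' arXiv:2604.03831.
\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), ``On Estimation of the $L_r$
Norm of a Regression Function,'' \emph{Probability Theory and Related Fields}, 113,
221--253.
\item Li, K., Kluger, Y., and Landa, B. (2025), ``Recovering the Euclidean Geometry of
High-Dimensional Data Under Heterogeneous Noise,'' arXiv:2507.18520.
\item Ma, Z., and Wu, Y. (2015), ``Computational Barriers in Minimax Submatrix
Detection,'' \emph{Annals of Statistics}, 43, 1089--1116.
\item Ndaoud, M. (2022), ``Sharp Optimal Recovery in the Two Component Gaussian Mixture
Model,'' \emph{Annals of Statistics}, 50, 2096--2126.
\item Pisier, G. (1981), ``Remarques sur un r\'esultat non publi\'e de B. Maurey,''
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009),
``Semiparametric Minimax Rates,'' \emph{Electronic Journal of Statistics}, 3, 1305--1321.
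\item Zhang, Y., Levina, E., and Zhu, J. (2017), ``Estimating Network Edge Probabilities
by Neighbourhood Smoothing,'' \emph{Biometrika}, 104, 771--783.
\end{list}}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{SA-\arabic{section}}
\begin{center}{\Large Supplemental Appendix}\end{center}

\section{Proofs of the Upper Bounds}\label{sa:upper}

\subsection{Technical Lemmas}

Both lemmas are conditional on $\alpha_1,\dots,\alpha_n$. Let
$\sigma_j^2=\E[|u_j|^2\mid\alpha_j]$ and
$E^0=(\ip{u_j}{u_k})_{j,k\le n}-\diag(\sigma_j^2)$.

\begin{lem}[Noise]\label{lem:noise}
With probability at least $1-1/n$, for all units $i,j,k$ and all sets of units $S$,
\begin{align}
|\ip{\eta_j-\eta_k}{u_i}|&\le C|\eta_j-\eta_k|\sqrt{L/p},\label{eq:N1}\\
\|E^0_{SS}\|&\le C\big(\sqrt{|S|L/p}+|S|L/p\big).\label{eq:N2}
\end{align}
\end{lem}

\begin{proof}
The sub-Gaussian tail bound and a union bound give \eqref{eq:N1}. For a fixed unit vector
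$v$ supported on $S$, $v'E^0v$ is an average of $p$ independent centered squares of
sub-Gaussian variables. By Bernstein's inequality, $|v'E^0v|>C(\sqrt{z/p}+z/p)$ has
probability at most $2e^{-z}$. Take $z=C|S|L$. A union bound over a $1/4$-net of at most
$9^{|S|}$ unit vectors, and over the at most $n^{|S|}$ sets of each size, gives
\eqref{eq:N2}.
\end{proof}

\begin{lem}[One Pass]\label{lem:pass}
The following holds for every large enough constant $A$. In Algorithm 1, let $m\ge A$ and
$D^2\ge A\nu_m$. Suppose that every unit $i$ has at least $m$ units $j\in G$ with
$|\eta_j-\eta_i|\le\varepsilon D$, and that the input $\hat\rho$ is computed without the
proxies of $I$. Outside an event of probability $1/n$, if \eqref{eq:N1} and \eqref{eq:N2}
hold and the input has error at most $D$ on $G\times G$, then the output has error at most
$D/2$ on $I\times I$.
\end{lem}

\begin{proof}
Constants $C$ in this proof do not depend on $A$. We use $\sqrt{L/p}\le DA^{-1/2}$
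repeatedly. The set $\cB_j$ contains every $k\in G$ with $|\eta_k-\eta_j|\le D$, and its
members satisfy $|\eta_k-\eta_j|\le3D$. Let $W=\bigcup_jW_j$.

\emph{Step 1: distances between averages.} Expanding $\hat\sigma_j^2$ and applying
\eqref{eq:N1}, and \eqref{eq:N2} with $|S|=3$, gives
$|\hat\sigma_j^2-\sigma_j^2|\le C(D^2+\nu_1)$. Let
$E=(\ip{u_j}{u_k})_{j,k\in G}-\diag(\hat\sigma_j^2)$. For $w,\tilde w\in W$,
\begin{equation}\label{eq:quad}
|w'E\tilde w|\le C(\nu_m+D^2/m)\le CD^2/A,\qquad |u_w|^2\le C(1/m+\nu_m).
\end{equation}
Indeed, by convexity it suffices to check vertices. These have $\|w\|^2=1/m$, so
\eqref{eq:N2} with $|S|\le2m$ applies, and $\nu_1/m\le\nu_m$.

Every $\eta_j$ with $w_j>0$ is within $6D$ of $\eta_w$. Averaging \eqref{eq:N1} therefore
gives, for every unit $i$,
\begin{equation}\label{eq:lin}
|\ip{\eta_w-\eta_{\tilde w}}{u_i}|\le CA^{-1/2}D\,(|\eta_w-\eta_{\tilde w}|+D).
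\end{equation}
The same holds with $\eta_{\tilde w}$ replaced by any $\eta_k$. Put
$z=|\eta_w-\eta_{\tilde w}|$. By \eqref{eq:quad} and \eqref{eq:lin},
$|\hat\delta(w,\tilde w)^2-z^2|\le CA^{-1/2}D(z+D)$. Treating $z\le D$ and $z>D$
separately, we get for large $A$
\begin{equation}\label{eq:delta}
\big|\hat\delta(w,\tilde w)-|\eta_w-\eta_{\tilde w}|\big|\le\varepsilon D
\qquad\text{for all }w,\tilde w\in W.
\end{equation}

\emph{Step 2: the size of $\cD$.} Fix $w\in W_j$ and draw $s=36/\varepsilon^2$ units
independently from $w$. The mean squared distance from the average of their $\eta$'s to
$\eta_w$ is at most $9D^2/s$. So one of at most $n^s$ such averages lies within
$\varepsilon D/2$ of $\eta_w$. By \eqref{eq:delta}, the points $\eta_w$ with $w\in\cD_j$
are more than $\varepsilon D$ apart. Hence $|\cD|\le n^{s+1}$.

For $i\in I$, the vector $u_i$ is independent of $\cD$ and of the errors in $G$. Outside
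an event of probability $1/n$, we thus have
$|\ip{u_i}{u_w}|\le C|u_w|\sqrt{\log(n|\cD|)/p}$ for all $i\in I$ and $w\in\cD$. By
\eqref{eq:quad} and the bound on $|\cD|$, this is at most $C\nu_m$.

\emph{Step 3: assignment.} Fix $i\in I$ and put $z_w=|\eta_w-\eta_i|$. Up to a term free
of $w$, the criterion in instruction (4) equals
\[
z_w^2+2\ip{\eta_w-\eta_i}{u_w-u_i}+w'Ew-2\ip{u_i}{u_w}.
\]
This differs from $z_w^2$ by at most $CA^{-1/2}D(z_w+D)$. Take $m$ units of $G$ within
$\varepsilon D$ of $\eta_i$. If $j$ is one of them, all lie in $\cB_j$, so they define a
vertex of $W_j$. By the maximality of $\cD_j$ and \eqref{eq:delta}, some $w\in\cD$ has
$z_w\le4\varepsilon D$. For large $A$ the minimizer therefore has
$z_{w^{(i)}}\le5\varepsilon D$. By \eqref{eq:delta}, the output error is at most
$11\varepsilon D=D/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:match}(a)}

We have $1\le J\le CL$ for large $n$, and $2^{-J}n\ge cn\tau_n\ge cL$. Since $d\ge1$,
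$m_k\ge cnD_J^d$ for all $k$. The definition of $\tau_n$ then gives
\[
m_k\ge cA_1^dL,\qquad D_J^2\ge A_1^2L/p,\qquad m_kD_J^4\ge cA_1^{d+4}L/p .
\]
So $m_k\ge A$ and $D_{k-1}^2\ge A\nu_{m_k}$ when $A_1$ is large. By \eqref{eq:mass} and
Chernoff's inequality, w.p.a.\,1 every unit has $m_k$ members of $G_k$ within
$\varepsilon D_{k-1}$, for every $k$. The input of pass $k$ uses only the proxies of
$G_1\cup\dots\cup G_k$, and the initial error is at most $2M=D_0$. Induction with Lemma
\ref{lem:pass} shows that, w.p.a.\,1,
\[
\max_{i,j}\big|\hat\rho(i,j)-|\eta_i-\eta_j|\big|\le D_J\le2A_1\tau_n .
\]
By \eqref{eq:mass} again, w.p.a.\,1 every unit has $K-1$ others within
$C((K+L)/n)^{1/d}$. Hence $|\eta_i-\eta_j|\le C[(K/n)^{1/d}+\tau_n]$ for all $j\in\N_i$.
The lower bound in Assumption \ref{a:3} now gives the claim.

\emph{The case $\ls=\us$.} The proof of Lemma \ref{lem:pass} uses only the following
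properties of the sets $\cD_j$. They are subsets of $W_j$ computed without $I$, their
sizes are at most $n^C$, and each vertex of $W_j$ has $\hat\delta\le2\varepsilon D$ from
a member of $\cD_j$. We construct such sets by local PCA.

With equal exponents, \eqref{eq:mass} has a matching upper bound. So w.p.a.\,1 we have
$|\cB_j|\le C_2m$ in every pass, with $C_2$ free of $A$. Restrict all matrices to
$\cB_j$. Let $P$ be the centering projection and $\Gamma$ the Gram matrix of the
$\eta_k$. Then $P\Gamma P$ is positive semidefinite, with trace at most $9C_2mD^2$. By
\eqref{eq:N1}, \eqref{eq:N2} and the bound on $\hat\sigma_k^2$,
\[
\|P(\hat\Gamma-\Gamma)P\|\le C\big(mD\sqrt{L/p}+m\nu_m+D^2\big)\le CA^{-1/2}mD^2 .
\]
For large $A$, the eigenvalues of $P\hat\Gamma P$ are therefore at most $10C_2mD^2$, and
only a bounded number exceed $\varepsilon^2mD^2$. Collect the eigenvectors of the latter
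in a matrix $V$. For $w,\tilde w\in W_j$ we have $\|w-\tilde w\|^2\le2/m$, so
\[
\hat\delta(w,\tilde w)^2\le10C_2mD^2\|V'(w-\tilde w)\|^2+2\varepsilon^2D^2 .
\]
Since $\|V'w\|\le m^{-1/2}$, a bounded number of cubes of diameter
$\varepsilon(5C_2m)^{-1/2}$ cover the possible values of $V'w$. For each cube, use linear
programming to find a $w\in W_j$ with $V'w$ in the cube, if there is one. These points
form the required set $\cD_j$.\qed

\subsection{Proof of Theorem \ref{thm:att}(a)}

Condition on all confounders and proxies, and suppose that $\Delta\le Ch_n$. The strata
are now fixed. The treatments and the errors $\epsilon_j=y_j(0)-\mu_j$ are independent,
with means $\varrho_j$ and zero. Here $\mu_j=\mu(\alpha_j)$ and
$\varrho_j=\varrho(\alpha_j)$, and bars will denote stratum averages.

Let $Z_S$ be the untreated fraction in $S$, and let $\phi(z)=1/\max\{z,1/(2M)\}$. This
function is bounded and Lipschitz. By Hoeffding's inequality, w.p.a.\,1 every $Z_S$ is at
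least $1/(2M)$. On that event, with $R_S=\sum_{j\in S}(1-t_j)(\mu_j-\bar\mu_S)$,
\[
(\hat\theta-\theta)\sum_it_i=\sum_it_i(\mu_i-\theta)
+\sum_S\sum_{j\in S}(\phi(Z_S)-1)(1-t_j)\epsilon_j+\sum_S\phi(Z_S)R_S .
\]
In the second sum, replace $\phi(Z_S)-1$ by
$\phi(1-\varrho_j)-1=\varrho_j/(1-\varrho_j)$. The resulting error has second moment at
most $Cn(K^{-1}+h_n^2)=o(n)$.

For the third sum, note that
$\E R_S=\sum_{j\in S}(\bar\varrho_S-\varrho_j)(\mu_j-\bar\mu_S)=O(|S|h_n^2)$. So
$\sum_S\phi(Z_S)\E R_S=O(nh_n^2)$. The terms $\phi(Z_S)(R_S-\E R_S)$ are independent
across strata, with variances $O(|S|h_n^2)$. Their means are
$\sum_{j\in S}(\mu_j-\bar\mu_S)c_j$, where
\[
c_j=\varrho_j(1-\varrho_j)\,\E\big[\phi(Z_S^{-j}+1/|S|)-\phi(Z_S^{-j})\big],\qquad
Z_S^{-j}=Z_S-(1-t_j)/|S| .
\]
The expression in brackets is $O(1/|S|)$. The laws of $Z_S^{-j}$ and $Z_S^{-k}$ differ by
at most $|\varrho_j-\varrho_k|$ in total variation. Hence $|c_j-c_k|\le Ch_n/|S|$. As
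$\sum_{j\in S}(\mu_j-\bar\mu_S)=0$, each mean is $O(h_n^2)$. The third sum is thus
$O_\P(nh_n^2+\sqrt n\,h_n)$. Dividing by $\sum_it_i=n\P(t_i=1)+O_\P(\sqrt n)$ completes
the proof.\qed

\section{Proofs of the Statistical Lower Bounds}

In this section all measurement errors are standard normal and $y_i(1)=0$. We write
$\alpha=(s,\alpha^\perp)$, with $s$ the first coordinate.

\subsection{A Folded Factor Structure}

Take an amplitude $\tau$ with $n^{-C}\le\tau\le n^{-c}$, an integer $k\ge2$, and a
constant $B\ge1$. Put
\[
\gamma=\us/2,\qquad h=\tau^{2/\ls},\qquad g=h/k,\qquad \ell=\tau^{1/\gamma}/B\le h/B .
\]
The \emph{cores} are the intervals $[2bh+jg,\;2bh+jg+g/2]$. Here the block index $b\ge0$
is an integer with $(2b+1)h\le1$, and the \emph{sheet} $j$ ranges over $0,\dots,k-1$. Let
$\dep(s)$ be the distance from $s$ to the complement in $\R$ of the union of the cores.
With $\Lambda(x)=\operatorname{dist}(x,2\mathbb Z)$, define
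\begin{gather*}
F(s)=s-\tfrac g2\Lambda(2s/g),\qquad z(\alpha)=\Lambda(F(s)/h),\\
\pi(\alpha)=\big(F(s)-hz(\alpha),\;s-F(s),\;\dep(s),\;\alpha^\perp\big)\in\R^{r+2}.
\end{gather*}
The maps $\pi$ and $hz$ are $C$-Lipschitz, and $s=\pi_1+\pi_2+hz$. Therefore
\begin{equation}\label{eq:bilip}
\|\alpha-\tilde\alpha\|\asymp\|\pi(\alpha)-\pi(\tilde\alpha)\|
+h|z(\alpha)-z(\tilde\alpha)| .
\end{equation}
At a core point $s=2bh+jg+v$ we have $z=j/k$ and
$\pi=(2bh,v,\min\{v,g/2-v\},\alpha^\perp)$. So the $k$ points that share
$(b,v,\alpha^\perp)$ have the same $\pi$. We call them a \emph{fiber}.

By Assouad (1983), there are $q=q(\gamma)$ and a map $\Phi:\R\to\R^q$ with $\Phi(0)=0$
and $\|\Phi(x)-\Phi(\tilde x)\|\asymp|x-\tilde x|^\gamma$. For $\gamma=1$ take the
identity. Let $\chi(\pi)$ be the vector with entries $\prod_a(1-|\pi_a/\ell-e_a|)_+$,
indexed by $e\in\mathbb Z^{r+2}$. Its entries sum to one, and at most $2^{r+2}$ are
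nonzero. Only $n^C$ indices are ever needed. Define
\[
\xi(\alpha)=\tau\,\chi(\pi(\alpha))\otimes\big[\Phi(z(\alpha))-\tfrac12\Phi(\tfrac12)\big].
\]
Let $V$ be a matrix of independent random signs, with $p_1=\lceil p/2\rceil$ rows and one
column for each coordinate of $\xi$. The first $p_1$ coordinates of $\eta(\alpha)$ are
$V\xi(\alpha)$. The others repeat cyclically the coordinates of
$\Phi(\pi_1(\alpha)),\dots,\Phi(\pi_{r+2}(\alpha))$.

We say that $\alpha$ \emph{uses} the columns of $V$ whose index $e$ has
$\chi_e(\pi(\alpha))\neq0$. Two points use a common column only if their values of $\pi$
are less than $2\ell$ apart in the maximum norm. When $k=2$, the two points of a fiber
have opposite values of $\xi$.

\begin{lem}[Geometry]\label{lem:geom}
W.p.a.\,1 over $V$, Assumption \ref{a:3} holds with a constant that depends only on
$r,\us,\ls$ and $B$. Every set $\{\alpha:\|\pi(\alpha)-\pi_0\|_\infty\le4\ell\}$ has
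volume at most $Ck\ell^r$.
\end{lem}

\begin{proof}
By Hoeffding's inequality, w.p.a.\,1 all inner products of distinct columns of $V$ are
$o(p)$. Then $\|Va\|^2\asymp p\|a\|^2$ for every $a$ with at most $2^{r+3}q$ nonzero
entries. Using tildes for values at $\tilde\alpha$, we get
$|\eta-\tilde\eta|\asymp\|\pi-\tilde\pi\|^\gamma+\|\xi-\tilde\xi\|$. Moreover
$\|\chi\|\asymp1$, and
\[
\tau\|\chi(\pi)-\chi(\tilde\pi)\|\le C\tau\min\{1,\|\pi-\tilde\pi\|/\ell\}
\le CB^\gamma\|\pi-\tilde\pi\|^\gamma .
\]
Hence $|\eta-\tilde\eta|\asymp\|\pi-\tilde\pi\|^\gamma+\tau|z-\tilde z|^\gamma$. Since
$\tau=h^{\ls/2}\le h^\gamma$ and $|z-\tilde z|\le1$, the last term lies between
$(h|z-\tilde z|)^{\ls/2}$ and $(h|z-\tilde z|)^\gamma$. Both inequalities of Assumption
\ref{a:3} now follow from \eqref{eq:bilip}. The coordinates of $\eta$ are bounded because
$\pi$ is bounded and $\|\xi\|_1\le C\tau$.

For the volume bound, $|s-\pi_1|\le2h$ confines $s$ to an interval of length $Ch$. This
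interval splits into at most $Ck$ pieces on which $\pi_2$ has slope $\pm1$. Each piece
contributes length at most $8\ell$, and $\alpha^\perp$ contributes a factor
$(8\ell)^{r-1}$.
\end{proof}

By this lemma, it suffices to prove lower bounds on average over $V$. The next lemma
bounds what a unit's proxies reveal about its sheet, even when the confounders of all
other units are known.

\begin{lem}[Information]\label{lem:info}
Let $V_0$ be a matrix of independent random signs with $p_1$ rows and a bounded number of
columns. All vectors $\xi$ below have norm at most $C\tau$. Fix $\xi_1,\dots,\xi_m$. Let
$Q_\xi$ be the law of $(V_0\xi+u_0,\,V_0\xi_1+u_1,\dots,V_0\xi_m+u_m)$, where the $u_j$
are independent standard normal vectors and $V_0$ is unobserved. Put
$\lambda=p\tau^2\min\{1,(m+1)\tau^2\}$.
\begin{enumerate}[label=(\alph*)]
\item $\int\min(dQ_\xi,dQ_{-\xi})\ge\frac12e^{-C\lambda}$. If $m=0$, then $Q_\xi=Q_{-\xi}$.
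\item Let $\omega\in[-1,1]^k$ satisfy $\sum_j\omega_jf(\xi^{(j)})=0$ for all polynomials
$f$ of degree less than $R$. Then
$\|k^{-1}\sum_j\omega_jQ_{\xi^{(j)}}\|_1\le C2^{-R/2}e^{C\lambda}$.
\end{enumerate}
\end{lem}

\begin{proof}
The $p_1$ rows give i.i.d.\ experiments. Consider one row $v$. Let $O$ collect its last
$m$ observations, let $\hat v=\E[v\mid O]$, and let $\tilde v$ be a conditionally
independent copy of $v$ given $O$. The mutual information $I(v;O)$ is at most the mean
Kullback--Leibler divergence from the law of $O$ given $v$ to the standard normal law.
With Pinsker's inequality this gives, for each coordinate $a$,
\[
\E\hat v_a^2\le2I(v;O)\le\sum_{j\le m}\E(v'\xi_j)^2\le Cm\tau^2 .
\]
So $\E\|\hat v\|^2\le C\min\{1,m\tau^2\}$. The one-row likelihood ratio of $\xi$ against
zero is $\E[\exp\{x_0v'\xi-(v'\xi)^2/2\}\mid O]$, with the first observation $x_0$ held
fixed. The inner product under $Q_0$ of two such ratios is
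\begin{equation}\label{eq:inner}
\E\exp\{(v'\xi)(\tilde v'\tilde\xi)\}\le1+\E[(\hat v'\xi)(\hat v'\tilde\xi)]+C\tau^4
\le1+C\lambda/p .
\end{equation}

(a) By \eqref{eq:inner}, the one-row laws at $\pm\xi$ have $\chi^2$ divergence at most
$C\lambda/p$ from the law at zero. Their Hellinger affinity is thus at least
$1-C\lambda/p$, where $\lambda/p\le\tau^2\to0$. The affinity of the products is at least
$e^{-C\lambda}$, and the overlap is at least half its square. For $m=0$, use the symmetry
of $V_0$.

(b) Let $\tilde V_0$ have rows $\tilde v$, and put
$Z_{ij}=(V_0\xi^{(i)})'(\tilde V_0\xi^{(j)})$. The squared $L^2(Q_0)$ norm of the density
of the signed mixture is $k^{-2}\sum_{i,j}\omega_i\omega_j\E e^{Z_{ij}}$. In the
exponential series, the terms of degree less than $R$ cancel. The remainder is at most
$2^{-R}\max_{i,j}\E e^{2|Z_{ij}|}$. By \eqref{eq:inner} applied to $\pm2\xi^{(i)}$, this
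is at most $2^{1-R}e^{C\lambda}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:match}(b)}

Take $k=2$, $B=1$ and $\tau=c_1\tau_n$, with $c_1$ a small constant. Then
$n\ell^r=n\tau^d\ge c_1^dL$. Let $\alpha_i$ be uniform, let $\varrho=1/2$, and let
$y_i(0)$ be Bernoulli with mean $(1+s)/4$.

For each block index $b$ divisible by five, define a \emph{site} and a \emph{zone}. The
site consists of the core points of block $b$ with $v\le\ell/4$ and
$\alpha^\perp\in[0,\ell]^{r-1}$. It has volume $\ell^r/2$. The zone is
$\{\alpha:\|\pi(\alpha)-(2bh,0,\dots,0)\|_\infty\le4\ell\}$. It has volume at most
$C\ell^r$, and it contains every point that shares a column with the site. The zones are
disjoint. There are at least $n^{c_2}$ of them, with $c_2>0$ free of $c_1$. We distinguish
two cases.

\emph{Case 1: $\tau_n$ equals its first or second entry.} Call a site good if it contains
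a unit and its zone contains at most $2Cn\ell^r$ units. Each site is good w.p.a.\,1,
uniformly over sites. So w.p.a.\,1 at least half of them are good. For a good site, the
quantity $\lambda$ of Lemma \ref{lem:info} is at most
$C\min\{p\tau^2,np\tau^{d+4}\}\le Cc_1^2L$.

\emph{Case 2: $\tau_n=(L/n)^{1/d}$.} Call a site good if its zone contains exactly one
unit and that unit lies in the site. If the zone has volume $a$, this has probability
$(n\ell^r/2)(1-a)^{n-1}\ge n^{-Cc_1^d}$. Since $1-a-\tilde a\le(1-a)(1-\tilde a)$, two
sites are both good with probability at most $1+o(1)$ times the product of their
probabilities. For small $c_1$, Chebyshev's inequality shows that the number of good
sites diverges in probability.

In each good site, call the unit with the smallest index the test unit. Reveal the fibers
of the test units, the confounders of all other units, and all columns of $V$ not used by
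a test unit. Given this information, the sheets of the test units are independent fair
coins, and the data split into independent experiments, one for each good zone. After
known terms are subtracted, the part of an experiment that depends on the sheet is
$Q_{\pm\xi}$ together with the test unit's $(t_i,y_i)$. The two laws of $(t_i,y_i)$ have
overlap at least $1/2$.

By Lemma \ref{lem:info}(a), the Bayes error for each sheet is at least
$\frac18n^{-Cc_1^2}$ in Case 1, and at least $\frac14$ in Case 2. For small $c_1$, the
probability of guessing all the sheets therefore tends to zero.

The two points of a fiber are $h/2$ apart, and different test units are at least $9h$
apart. If $\Delta<h/4$, each test unit has a match whose confounder was revealed, and the
nearer point of the fiber is the true one. Likewise, $\mu$ differs by $h/8$ across a
fiber, so $\max_i|\hat\zeta_i-\mu(\alpha_i)|<h/16$ identifies every sheet. Both events
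must have vanishing probability. Since $h=c_1^{2/\ls}h_n$, the claim follows.\qed

\subsection{Proof of Theorem \ref{thm:att}(b)}

It suffices to find two models, averaged over $V$, whose samples are within $1/4$ in
total variation and whose values of $\theta$ differ by at least $2b_n$. For (i), use
Bernoulli outcomes with constant means $1/2$ and $1/2+2cn^{-1/2}$.

\emph{The two models for (ii) and (iii).} Let $\omega\in[-1,1]^k$ have sum zero and at
least $k/2$ entries equal to $\pm1$. On the cores of sheet $j$ put
\[
\psi(s)=\tfrac12\omega_j\,(\dep(s)-g/8)_+,
\]
and put $\psi=0$ elsewhere. Then $\psi$ is $\frac12$-Lipschitz, $\int\psi=0$ and
$\int\psi^2\ge cg^2$. Changing the sign of $\omega$ if necessary, assume that
$\int s\psi\ge0$. Let $\beta_0(s)=s$ and $\beta_1(s)=s+\psi(s)$. In model
$\iota\in\{0,1\}$, the density of $\alpha$ is $\frac25(2+\beta_\iota)$, the propensity
score is $(1+\beta_\iota)/(2+\beta_\iota)$, and $y(0)$ is Bernoulli with mean
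$(1+\beta_\iota)/4$. The joint density of $(\alpha,t,y)$ at $(t,y)=(1,0),(0,1),(0,0)$ is
\begin{equation}\label{eq:affine}
\tfrac25(1+\beta_\iota),\qquad\tfrac1{10}(1+\beta_\iota),\qquad\tfrac1{10}(3-\beta_\iota).
\end{equation}
These are affine in $\beta_\iota$, whereas
$\theta_\iota=\frac16\int_0^1(1+\beta_\iota)^2ds$. Hence
\begin{equation}\label{eq:gap}
\theta_1-\theta_0=\tfrac16\Big(2\int s\psi+\int\psi^2\Big)\ge cg^2 .
\end{equation}
The map $\beta_1$ is a bijection of $[0,1]$ with slopes in $[\frac12,\frac32]$. So we may
relabel $\beta_1(s)$ as the first latent coordinate in model 1. This changes $M$ by a
constant factor and leaves the law of the data unchanged. Both models then have the
functions $\mu$ and $\varrho$ stated in the theorem. We keep the coordinate $s$ for the
calculations.

\emph{Case (ii).} The bound on $p$ implies that $\tau_n$ equals its first or second
entry. Take
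\[
R=\lceil C_1L\rceil,\qquad k=2R^q,\qquad\tau=\tau_n/k,\qquad B=1,
\]
with $C_1$ large. Consider the polytope of $\omega\in[-1,1]^k$ such that
$\sum_j\omega_jf(\Phi(j/k))=0$ for all polynomials $f$ of degree less than $R$. It
contains zero and is cut out of the cube by at most $R^q=k/2$ equations. So any vertex
$\omega$ has at least $k/2$ entries equal to $\pm1$. Fix such a vertex. On each fiber,
$\xi$ is an affine function of $\Phi(j/k)$, so Lemma \ref{lem:info}(b) applies.

Pass from model 0 to model 1 by changing the law of one unit at a time. By
\eqref{eq:affine}, the change in the law of $(\alpha_i,t_i,y_i)$ is $\psi(s)\,d\alpha$
times a fixed signed measure in $(t,y)$. Write the integral over $\alpha_i$ as an
integral over fibers of a sum over sheets. For a given fiber, reveal the confounders of
the other units and the columns that the fiber does not use. This can only increase the
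$L^1$ norm. The change in the law of the sample is therefore at most
\[
C\sup_{\text{fibers}}\E\Big\|k^{-1}\sum_j\omega_jQ_{\xi^{(j)}}\Big\|_1,
\]
where the expectation is over the other confounders, and $m$ counts the other units that
share a column with the fiber.

By Lemma \ref{lem:geom} and $d\ge1$, $\E m\le Cnk\ell^r\le Cn\tau_n^d$. Also
$n\tau_n^d\ge L$. So $m+1\le Cn\tau_n^d$ except with probability $n^{-2}$. In that case
$\lambda\le C\min\{p\tau_n^2,np\tau_n^{d+4}\}\le CL$, with $C$ free of $C_1$. Summing over
the $n$ units bounds the total variation distance by $Cn(n^{-2}+2^{-R/2}n^C)$. This tends
to zero for large $C_1$. Finally, $g=h_nk^{-1-2/\ls}\ge h_n/L^C$, and \eqref{eq:gap}
gives (ii).

\emph{Case (iii).} Let $a=(r_*-4)/(r_*+4)$ and fix an integer $J_0>1/a$. Take $k=2$,
$\omega=(-1,1)$, $B=32J_0$, and $\tau=h^{\ls/2}$ with $h=c_1n^{-2/(4+r_*)}$. Then
$\ell^r\le h^{r_*}$, $n\ell^r\le n^{-a}$ and $2J_0\ell\le g/8$.

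Because $\psi$ sums to zero over each fiber, $\pi(\alpha_i)$ has the same law in both
models. Condition on these values, and join two units when theirs are less than $2\ell$
apart in the maximum norm. By Lemma \ref{lem:geom}, the expected number of edges is at
most $Cn^2\ell^r$. The expected number of trees with $J_0$ edges is at most
$Cn(Cn\ell^r)^{J_0}\to0$. So w.p.a.\,1 every component has at most $J_0$ units, which we
now assume.

Call a component active if one of its units has $\dep(s)>g/8$. All units of an active
component have $\dep(s)>0$. Each is then determined by its value of $\pi$ and a sign
$\sigma_i=\pm1$ indicating the sheet. Reveal all pairs $(t_i,y_i)$, the confounders in
inactive components, and the signs in each active component up to a common flip.
Different components use different columns of $V$, and negating the columns of an active
component undoes a common flip. The conditional law of the proxies is therefore the same
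in both models. It remains to compare the laws of the revealed variables, which are
independent across components.

Inactive components have the same law in both models, since $\psi$ vanishes there. In an
active component, \eqref{eq:affine} shows that $(\sigma_i,t_i,y_i)$ has probability
\[
\tfrac12\bar P_i(t_i,y_i)\{1+\sigma_ia_{\iota i}(t_i,y_i)\},
\]
where $\bar P_i$ is free of $\iota$ and $|a_{\iota i}|\le Cg$. The revealed variables thus
have density
\[
\tfrac12\Big[\prod_i(1+\sigma_ia_{\iota i})+\prod_i(1-\sigma_ia_{\iota i})\Big]
\]
with respect to a law common to both models. This density equals one for a single unit,
and is $1+O(g^4)^{1/2}=1+O(g^2)$ otherwise, because the linear terms cancel. The
conditional squared Hellinger distance is hence at most $Cg^4$ times the number of edges.
So the total variation distance is at most $o(1)+C(n^2h^{r_*+4})^{1/2}$, which is below
$1/4$ for small $c_1$. Now \eqref{eq:gap} gives (iii).\qed

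\subsection{Proof of Corollary \ref{cor:threshold}}

If $r_*<4$ and $\kappa>\kappa_*$, each entry of \eqref{eq:hn} is $o(n^{-1/4})$, and
Theorem \ref{thm:att}(a) applies. If $r_*>4$, use case (iii). Suppose that $r_*\le4$ and
$\kappa<\kappa_*$. Then the first or second entry of \eqref{eq:hn} exceeds
$n^{-1/4+\delta}$ for some $\delta>0$. Moreover
$\kappa<\kappa_*\le\ls/2\le2\us/r$, so case (ii) applies.\qed

\section{Proof of Theorem \ref{thm:hard}}

\emph{Step 1: the factor structure.} Let $T=p^{-1/4-\delta'}$, with
$0<\delta'<\min\{\delta,1/4\}$ so small that $nT^r$ grows like a power of $n$. This is
possible because $\kappa<4/r$. Put $R=\lceil T^{2/\ls-1}\rceil$ and $H=RT$, so that
$H\asymp T^{2/\ls}$. Let $F$ be the continuous function with $F(0)=0$, slope $1/R$ on
$[0,2H]$, and slope one afterwards. Define
\[
z(\alpha)=(1-\|\alpha\|_1/T)_+,\qquad\pi(\alpha)=(F(s)+Tz(\alpha),\;\alpha^\perp).
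\]
Let $\mathcal C$ be a set of $k_2=\lceil T^2p\rceil$ among the first
$N_2=\lceil p/2\rceil$ proxies. These $N_2$ proxies have mean $z(\alpha)/2$ on
$\mathcal C$ and zero off it. The means of the other proxies repeat the coordinates of
$\pi(\alpha)$ cyclically. Then
\[
|\eta(\alpha)-\eta(\tilde\alpha)|\asymp|F(s)-F(\tilde s)|+
\|\alpha^\perp-\tilde\alpha^\perp\|+T|z(\alpha)-z(\tilde\alpha)| .
\]
This is at most $C\|\alpha-\tilde\alpha\|$. If $|s-\tilde s|\le4H$, then
$|F(s)-F(\tilde s)|\ge|s-\tilde s|/R\ge c|s-\tilde s|^{\ls/2}$. Otherwise
$|F(s)-F(\tilde s)|\ge|s-\tilde s|/2$. So Assumption \ref{a:3} holds.

Let $\mathcal F=\{\alpha\in[0,1]^r:z(\alpha)>0\}$, a simplex of volume $T^r/r!$. Give
each $\alpha\in\mathcal F$ the twin $\alpha^*=(s+Hz(\alpha),\alpha^\perp)$. The twin has
first coordinate at most $H$, and it satisfies $z(\alpha^*)=0$ and
$\pi(\alpha^*)=\pi(\alpha)$. The twin map is affine on $\mathcal F$. Its image
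$\mathcal F^*$ is disjoint from $\mathcal F$ and has $R-1$ times its volume.

\emph{Step 2: the reduction.} Let $k_1=\lceil LnT^r\rceil$ and $N_1=Rk_1$. The lower bound
on $\kappa$ gives $k_1=o(R)$, that is, $k_1=o(\sqrt{N_1})$. Also $k_2=o(\sqrt{N_2})$.
Given an $N_1\times N_2$ sign matrix, we generate $n$ units as follows.

Mark each unit independently with probability $RT^r/r!$. An unmarked unit draws $\alpha$
uniformly from the complement of $\mathcal F\cup\mathcal F^*$, and its first $N_2$
proxies are standard normal. A marked unit draws $\alpha$ uniformly from $\mathcal F$ and
takes the next unused row of the matrix. Write $z=z(\alpha)$, and let the $Z_l$ be
independent standard normals. For $l\le N_2$, the unit's $l$th proxy is
\[
z/2+Z_l\quad\text{if entry $l$ is }+1,\qquad
-z/2+\sqrt{1-z^2/2}\,Z_l\quad\text{if entry $l$ is }-1 .
\]
A planted entry yields mean $z/2$ and variance one. A random sign yields mean zero and
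variance one. For every unit, the remaining proxies are the coordinates of $\pi(\alpha)$
plus standard normal errors. Treatments are fair coins and outcomes are zero.

Suppose that the matrix has a planted submatrix, with column set $\mathcal C$. Declare
the confounder of a marked unit to be $\alpha$ if its row is planted, and $\alpha^*$
otherwise. W.p.a.\,1 at most $2N_1/L$ rows are used. By Diaconis and Freedman (1980),
$j$ draws without replacement from an urn of $N_1$ balls in two colors are within
$4j/N_1$ of draws with replacement in total variation. So the indicators of planting are
within $o(1)$ of independent Bernoulli$(1/R)$ variables. Given $\mathcal C$, the
generated data and confounders are therefore within $o(1)$ of an i.i.d.\ sample from a
law in $\cP_0$ with uniform confounders.

\emph{Step 3: the test.} Suppose that a rule with the stated guarantee exists, and run it
on these data. The reduction knows $\pi(\alpha_i)$ for every unit, so it can form
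\[
\mathcal E=\{\text{marked }i:\ \pi_1(\alpha_i)-\pi_1(\alpha_j)>T/4
\text{ for some }j\in\N_i\}.
\]
Report ``planted'' if one of the sets $\mathcal E,\N_1,\dots,\N_n$ consists of at least
$L^2$ marked units whose rows all equal $+1$ on at least $L^2$ common columns. Report
``not planted'' otherwise, or if the rows run out. A matrix of random signs contains such
a submatrix with probability at most $(N_1N_2)^{\lceil L^2\rceil}2^{-L^4}\to0$.

In the planted case, w.p.a.\,1 we have $\Delta\le H/8$, and at least $L^2$ units have
$z(\alpha_i)\ge1/2$. For marked $i$ and $j\in\N_i$, both first coordinates lie in
$[0,2H]$. Hence
\[
\big|\pi_1(\alpha_i)-\pi_1(\alpha_j)-T\{z(\alpha_i)-z(\alpha_j)\}\big|\le T/8 .
\]
So every member of $\mathcal E$ has $z>0$, which means that its row is planted. If some
$\N_i$ consists only of units with $z>0$, it supplies $K\ge L^2$ planted rows. If none
does, every unit with $z\ge1/2$ has a match with $z=0$ and so belongs to $\mathcal E$.
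Then $\mathcal E$ supplies $L^2$ planted rows. As $k_2\ge L^2$, the test reports
``planted'' in both cases. It runs in polynomial time and both of its error probabilities
vanish, which contradicts the conjecture.\qed

\end{document}
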